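# INFERENCE FOR DISTRIBUTIONS IN COMPONENTS OF VARIANCE MODELS WITH ARBITRARY CROSSING AND NESTING

Claude

*Autonomous unpublished manuscript*

**Abstract.** A components of variance model represents each reading as a sum of independent random effects. In a one-way layout, two replicates per group are enough for the distributions of the effects to be estimated nonparametrically. Which other designs allow this? Does a distribution demand more of a design than its variance does? We treat all designs with zero–one incidence matrices, however crossed, nested, sparse or unbalanced, in which the numbers of factors, of effects per reading and of covariates are bounded. Suppose the effects have finite variances, and that either none of their characteristic functions has a real zero or the distribution of interest is determined by its moments. We show that the distribution of a factor can be estimated consistently if and only if its variance can be estimated consistently under normality. Moreover, on any compact interval about the origin where none of the characteristic functions vanishes, that of the factor can be estimated at rate $N^{-1/2}$, where $N$ is a normal-theory information for its variance. In no design can this rate be improved. The estimator is explicit and requires no independent subunits.

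*AMS subject classifications.* Primary 62J10; secondary 62G05, 62G20.

*Key words and phrases.* Characteristic function, crossed random effects, deconvolution, Fisher information, multilevel models, unbalanced data.

## 1. Introduction

Components of variance models are used wherever readings can be classified in several ways at once: by laboratory, day and operator in a standardization trial, by pupil, teacher and school in educational testing, or by worker and employer in studies of pay. Each class contributes a random effect, and a reading is the sum of the effects of its classes. The designs are often sparse and unbalanced, and many effects are seen only a few times. For the variances of the effects there is nevertheless a general theory, governed by the normal-theory information matrix; see Searle, Casella and McCulloch (1992) and Jiang (1996).

Hall and Yao (2003) asked whether the distributions themselves can be estimated when replication is too low for any single effect to be recovered. For the one-way layout they showed that two replicates in each of many groups suffice, and that the characteristic functions can then be estimated root-$n$ consistently. They mentioned multilevel designs and unreplicated groups, but did not treat them.

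For a general design it is not obvious what should replace the condition of two replicates. One might expect infinitely many conditions, one for each cumulant. One might also search the design for independent copies of a small configuration, but that can waste nearly all the information. If the incidence graph of a two-way table has no short cycles, every contrast of a few readings involves some row or column effect. There are then no more disjoint contrasts of this kind than there are rows and columns, although the error may have far more degrees of freedom.

This paper has three aims: (1) to characterize the designs in which a given distribution can be estimated; (2) to find, for each design, the best rate at which its characteristic function can be estimated; and (3) to construct one estimator that attains this rate in all designs.

We shall show that the first two questions are answered by the number $N$ that measures information about the variance under normality. We assume zero–one incidence matrices, finite variances, and bounded numbers of factors, effects per reading and covariates. Nothing is assumed about balance, connectedness, class sizes or covariate values. The optimal rate for the characteristic function is $N^{-1/2}$, on compact intervals about the origin where no component's characteristic function vanishes. If there are no real zeros, or if the target distribution is determined by its moments, then that distribution is consistently estimable exactly when $N\to\infty$. Thus a design that is adequate for a classical analysis of variance is adequate, in this sense, for a nonparametric one. Examples in Section 4.2 show that the equivalence can fail without these restrictions.

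The reason is arithmetic. The matrices that distinguish one factor from another have integer entries, and a nonzero integer determinant cannot be small. This converts normal-theory information into a comparable number of pairs, each consisting of a reading and a linear contrast that overlaps it, with the contrasts essentially orthogonal. Each pair gives an equation for the characteristic functions. The readings may be strongly dependent, but orthogonality of the contrasts is enough to control the noise.

We do not obtain sharp exponents for density estimation, or limiting distributions. Our constants grow quickly with the number of factors, and we report no numerical work.

The identity behind our equations goes back to Kotlarski (1967) and Li and Vuong (1998). Estimation from independent groups of replicates has been refined by Neumann (2007), Comte and Kappus (2015), Kurisu and Otsu (2022) and Chen and Zhang (2025). Capitao-Miniconi, Gassiat and Lehéricy (2024) showed in that setting that a light-tailed effect can be recovered from low frequencies alone, an idea we use in Theorem 4.3. Székely and Rao (2000) and Bonhomme and Robin (2010) treated several independent factors with a fixed loading matrix, the latter using independent copies of the whole data vector. Franguridi and Moon (2026) studied identification in dyadic models.

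Moment methods for grouped data were developed by Cox and Hall (2002) and Wu, Stute and Zhu (2012). For general designs, Jiang (1998) studied the empirical distributions of predicted effects, an approach that needs individual effects to be predicted accurately. Fan, Shen, Wang and Wu (2026) estimate one unknown distribution of regression coefficients through its moments, under conditions on the design, and give a matching sample-size lower bound. Their designs need not be of incidence type, so neither set of results contains the other. To our knowledge the equivalence between estimating variances and estimating distributions is new.

Two of our tools come from other fields. The decomposition in Section 5.1 is that of Frank and Tardos (1987). The grouping of readings by common cores in Section 2.3 follows an idea used by Alweiss, Lovett, Wu and Zhang (2021) and Kupavskii and Zakharov (2024).

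## 2. Methodology

### 2.1. The model and its information

We observe the $n$-vector

$$Y=X\beta+Zu,\qquad Z=(Z_1,\ldots,Z_K). \tag{2.1}$$

Here $X$ is any known $n\times p$ matrix, $\beta$ is unknown, and $Z$ is a known $n\times q$ matrix. The effects attached to the columns of $Z_k$ make up factor $k$, and $k(j)$ denotes the factor of the $j$th effect. The effects $u_1,\ldots,u_q$ are independent, and $u_j$ has distribution $F_{k(j)}$. Each $F_k$ has zero mean, finite variance $\sigma_k^2$ and characteristic function $\phi_k$. An error term is a factor with $Z_k=I$. Our only assumption on the design is that

$$\text{every entry of }Z\text{ is 0 or 1, and no row contains more than }L\text{ ones.} \tag{2.2}$$

Any layout with $K$ crossed or nested classifications satisfies (2.2) with $L=K$. Multiple membership is also allowed, as in a diallel cross.

Let $z_b$ be the $b$th row of $Z$, written as a column. For $c\in\mathbb R^K$ let $D_c$ be the diagonal matrix with entries $c_{k(j)}$, so that $ZD_cZ^\top=\sum_kc_kZ_kZ_k^\top$. We write $|\cdot|$, $|\cdot|_\infty$ and $\|\cdot\|$ for the Euclidean, maximum and Frobenius norms. The letter $C$ denotes positive constants that depend only on $K$, $L$ and $p$, and $\asymp$ denotes equality up to such constants.

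Let $\Pi_0$ be the orthogonal projection onto the row space of $Z$. Define the $K\times K$ matrix $\Gamma$ by $c^\top\Gamma c=\|\Pi_0D_c\Pi_0\|^2$. If the effects are standard normal, $\Gamma/2$ is the Fisher information matrix for the variances. Put

$$N_k=\frac1{\{(I+\Gamma)^{-1}\}_{kk}}=\min_{c\,:\,c_k=1}c^\top(I+\Gamma)c. \tag{2.3}$$

This measures the information for $\sigma_k^2$ when the other variances are unknown. The added identity matrix reflects the fact that they lie in a bounded range.

Let $\Pi$ be the orthogonal projection onto $\{Z^\top a:X^\top a=0\}$. If $v$ lies in this space then $v^\top u=a^\top Y$ is observable, and we call it a contrast. The difference $\Pi_0-\Pi$ is a projection of rank at most $p$. Using $\Pi$ in place of $\Pi_0$ gives the restricted likelihood information, and changes $N_k$ by a factor of at most $2p+1$.

### 2.2. Pairing readings with contrasts

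Where $\phi_l(t)\ne0$, put $\eta_l(t)=\phi_l'(t)/\{i\phi_l(t)\}$, and let $\eta=(\eta_1,\ldots,\eta_K)^\top$. Take a contrast $U=v^\top u$ and a reading $Y_b$. Let $d\in\mathbb R^K$ record their overlap in each factor, so that $c^\top d=v^\top D_cz_b$ for all $c$. Independence gives

$$E\big[\{U-d^\top\eta(t)\}\,e^{itY_b}\big]=0. \tag{2.4}$$

We choose the pairs $(U,Y_b)$ as follows. Let

$$\mathcal C=\{c\in\mathbb Z^K:|c|_\infty\le(2L)^K\},\qquad R(c)=\operatorname{rank}\Big(\sum_kc_kZ_kZ_k^\top\Big).$$

The set $\mathcal C$ depends only on $K$ and $L$. For each $c\in\mathcal C$, choose $R(c)$ linearly independent columns of $ZD_cZ^\top$, and call their indices $b_m$. The vectors $\Pi_0D_cz_{b_m}$ are linearly independent, since $Z\Pi_0=Z$. Apply the Gram–Schmidt process to them, obtaining orthonormal vectors $o_m$.

Pool the pairs $(b_m,o_m)$ from all $c\in\mathcal C$ into one list, and put

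$$v_m=(\#\mathcal C)^{-1/2}\,\Pi o_m,\qquad U_m=v_m^\top u.$$

Let $d_m$ be the overlap vector of $U_m$ and $Y_{b_m}$, and discard any pair with $d_m=0$. By construction,

$$\sum_mv_mv_m^\top\preceq I. \tag{2.5}$$

Put $J=\sum_md_md_m^\top$. The next result shows that these pairs capture the normal-theory information, up to a constant.

**PROPOSITION 2.1.** *Under* (2.2), $C^{-1}(I+\Gamma)\preceq I+J\preceq C(I+\Gamma)$. *Furthermore,*

$$N_k\asymp1+\min\{R(c):c\in\mathcal C,\ c_k\ne0\}. \tag{2.6}$$

### 2.3. Estimating characteristic functions

We cannot simply add up the equations (2.4). If a factor has two levels $u_1$ and $u_2$, each shared by half the readings, the coefficient of $\eta$ may contain the factor $e^{itu_1}+e^{itu_2}$. That can vanish however large $n$ is. We therefore form blocks within which each effect is either common to all readings or rare.

Put $W=(I+J)^{-1/2}$ and $w_m=|Wd_m|^2$. For a set $B$ of pairs let $w(B)=\sum_{m\in B}w_m$. The total weight is at most $K$. Let $S_m$ be the set of effects in reading $b_m$. The *composition* of $m$ is the vector giving the number of effects from each factor in $S_m$.

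For each integer $h\ge1$ we construct a partition $\mathcal P_h$ of the pairs, treating each composition separately. Let $\mathcal S$ be the set of pairs of that composition that are not yet assigned. Choose a set $A$ of effects that is maximal subject to

$$w(B)\ge4^{-h\,\#A}\,w(\mathcal S),\qquad\text{where }B=\{m\in\mathcal S:A\subseteq S_m\}. \tag{2.7}$$

The empty set satisfies (2.7), and any set that satisfies it has $\#A\le L$. Make $B$ a block, with *core* $A$. Remove it from $\mathcal S$ and repeat until $\mathcal S$ is empty.

Next we deal with the covariates. As $\beta$ varies, the vector $((X\beta)_{b_m})_m$ ranges over a space of dimension $p'\le p$. Choose a basis for it so that

$$(X\beta)_{b_m}=x_m^\top\gamma_0,\qquad\sum_mw_mx_mx_m^\top=I_{p'},$$

where the $x_m$ are known and $\gamma_0\in\mathbb R^{p'}$ is not. Put $\hat\gamma=\sum_mw_mx_mY_{b_m}$ and $\omega(\gamma)=(1+|\gamma|)^{-p-1}$. We shall not need $\hat\gamma$ to be consistent.

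For $\zeta\in\mathbb C^K$ define

$$G_B(\zeta\mid t,\gamma)=\sum_{m\in B}Wd_m\,(U_m-d_m^\top\zeta)\exp\{it(Y_{b_m}-x_m^\top\gamma)\},$$

$$Q(\zeta\mid t,\gamma)=|\zeta|^2+\sum_{h=1}^\infty2^{-h(L+1)}\sum_{B\in\mathcal P_h}w(B)^{-1/2}\,|G_B(\zeta\mid t,\gamma)|^2 .$$

The series converges because there are only finitely many possible blocks. Let $\hat\eta(t)$ minimize

$$\int Q(\zeta\mid t,\gamma)\,\omega(\gamma-\hat\gamma)\,d\gamma \tag{2.8}$$

over $\zeta$, the integral being omitted if $p'=0$. If $X$ is just an intercept, $Q$ does not depend on $\gamma$. The criterion (2.8) is a positive definite quadratic, so $\hat\eta(t)$ solves $K$ linear equations and is continuous in $t$.

Our estimator $\hat\phi_k(t)$ is the point of the closed unit disc nearest to

$$\exp\Big\{i\int_0^t\hat\eta_k(s)\,ds\Big\}.$$

### 2.4. Estimating distributions and densities

Fix a sequence of distributions that is dense for weak convergence. Say that a member *fits up to $T$* if its characteristic function differs from $\hat\phi_k$ by less than $N_k^{-1/4}$ throughout $[-T,T]$. Let $\hat T$ be the largest multiple of $1/N_k$ in $[0,N_k]$ up to which some member fits, and let $\hat F_k$ be the first such member. The user has no smoothing parameter to choose.

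If $F_k$ has a density $f_k$, we estimate it by Fourier inversion with a cutoff $T$:

$$\hat f_k(x)=\frac1{2\pi}\,\Re\int_{-T}^Te^{-itx}\hat\phi_k(t)\,dt. \tag{2.9}$$

## 3. Particular designs

Formula (2.6) reduces the calculation of $N_k$, up to constants, to counting degrees of freedom.

### 3.1. Nested designs

Suppose each of $K$ classifications refines the one before it, and that the $k$th has $n_k$ classes. The class sizes are arbitrary. Put $n_0=0$ and $n_{K+1}=\infty$. Then

$$N_k\asymp1+\min(n_k-n_{k-1},\ n_{k+1}-n_k). \tag{3.1}$$

To see this, note that $Z_lZ_l^\top-Z_{l-1}Z_{l-1}^\top$, with $Z_0=0$, has rank at most $2(n_l-n_{l-1})$. Taking $l=k$ and, if $k<K$, $l=k+1$ gives the upper bound.

For the lower bound, let $c_k\ne0$ and let $c_l$ be the last nonzero coordinate of $c$. Then $ZD_cZ^\top$ is injective on the orthogonal complement of the column space of $Z_{l-1}$ in that of $Z_l$, so $R(c)\ge n_l-n_{l-1}$. Consequently, replacing $(c_{l-1},c_l)$ by $(c_{l-1}+c_l,0)$ multiplies $R(c)$ by at most 3. Repeat this until the last nonzero coordinate is $k$ or $k+1$, and apply the same rank bound once more.

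In a one-way layout with $g$ groups and $n$ readings, (3.1) gives information of order $1+\min(g,n-g)$ for the group effect and $1+n-g$ for the error. Both diverge exactly when $g\to\infty$ and $n-g\to\infty$. This includes the case where just one group is replicated and all the others have a single reading.

### 3.2. Crossed designs

Let $Z_K=I$, and let $\nu_K=n-\operatorname{rank}(Z_1,\ldots,Z_{K-1})$ be the error degrees of freedom. For $k<K$, let $\nu_k$ be the fall in $\operatorname{rank}(Z_1,\ldots,Z_{K-1})$ when $Z_k$ is deleted. Then

$$N_K\ge\nu_K/C,\qquad N_k\ge\min(\nu_k,\nu_K)/C. \tag{3.2}$$

Indeed, if $c_K\ne0$ then $ZD_cZ^\top$ acts as $c_KI$ on a space of dimension $\nu_K$. If $c_K=0$ and $c_k\ne0$, it acts as $c_kZ_kZ_k^\top$, with rank $\nu_k$, on the vectors orthogonal to the other non-error factors. Also $N_k\le1+\operatorname{rank}Z_k$ for every $k$.

Consider any connected two-way table with $n_1$ rows, $n_2$ columns and $n\ge2(n_1+n_2)$ readings. Whatever the pattern of empty cells, $N_1\asymp n_1$, $N_2\asymp n_2$ and $N_3\asymp n$. By Theorem 4.1 below, the row, column and error characteristic functions can be estimated, on zero-free compact intervals about the origin, at the same rates as if the effects were observed directly.

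## 4. Theoretical properties

### 4.1. Rates and consistency

Put

$$\lambda(T)=\min_l\inf_{|t|\le T}|\phi_l(t)|,\qquad\kappa=1+L(L+2+p/2).$$

Our first result is a finite-sample bound that holds for every design and every $\beta$.

**THEOREM 4.1.** *Assume* (2.1) *and* (2.2), *that all the variances are at most $\sigma^2$, and that $\lambda(T)>0$. Let $0<\delta<1$. There is a constant $C_1$, depending only on $K,L,p,\sigma$ and $\delta$, such that for each $k$, with probability at least $1-\delta$,*

$$\sup_{|t|\le T}|\hat\phi_k(t)-\phi_k(t)|\le C_1(1+T)^{1+p/2}\,\lambda(T)^{-\kappa}\,N_k^{-1/2}. \tag{4.1}$$

The dependence on the design cannot be improved, even if the effects are known to be normal. For $\theta\in[-\frac12,\frac12]^K$, let $P_\theta$ refer to $\beta=0$ and $F_l=N(0,1+\theta_l)$.

**THEOREM 4.2.** *For every design and every estimator $\tilde s$,*

$$\int_{[-1/2,1/2]^K}P_\theta\big(|\tilde s-\sigma_k^2|\ge N_k^{-1/2}/16\big)\,d\theta\ \ge\ 2^{-K}/3. \tag{4.2}$$

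*The same holds with $\sigma_k^2$ replaced by $\phi_k(1)$ and* 16 *by* 70.

Now consider a sequence of designs. Let $\mathcal D_k$ be the class of $K$-tuples $(F_1,\ldots,F_K)$, with zero means and finite variances, for which at least one of the following holds:

- none of $\phi_1,\ldots,\phi_K$ has a real zero;
- $F_k$ has all its moments and is determined by them.

In the second case nothing beyond finite variance is required of the other factors. An estimator of $F_k$ is *consistent* if its Lévy distance from $F_k$ tends to 0 in probability.

**THEOREM 4.3.** *Consider any sequence of designs satisfying* (2.2), *with $K$, $L$ and $p$ fixed. For each $k$ the following are equivalent.*

(a) $N_k\to\infty$.

(b) *Some estimator of $\sigma_k^2$ is consistent whenever all the effects are normal.*

(c) *Some estimator of $F_k$ is consistent throughout $\mathcal D_k$.*

*When they hold, the estimator $\hat F_k$ of Section* 2.4 *has property* (c).

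If the characteristic functions decay polynomially, as in condition (4.2) of Hall and Yao (2003), densities can be estimated at a polynomial rate in $N_k$.

**THEOREM 4.4.** *In the setting of Theorem* 4.3, *assume $N_k\to\infty$. Suppose $|\phi_k(t)|(1+|t|)^\alpha$ is bounded for some $\alpha>1$, and that $\min_l|\phi_l(t)|(1+|t|)^{\alpha'}$ is bounded away from* 0. *Put $\nu=\alpha+1+p/2+\kappa\alpha'$ and take $T=N_k^{1/(2\nu)}$ in* (2.9). *Then*

$$\sup_x|\hat f_k(x)-f_k(x)|=O_p\big(N_k^{-(\alpha-1)/(2\nu)}\big).$$

The exponent does not depend on the design except through $L$ and $p$. We do not claim that it is optimal, and for the one-way layout better exponents are known.

### 4.2. The role of the assumptions

In the following examples $K=1$, and in the first three there are no covariates and $N_1=n+1$.

*Entries other than 0 and 1.* If $Y_b=u_{2b-1}-u_{2b}$, then $F_1$ cannot be distinguished from its reflection in the origin.

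*Unbounded $L$.* Let each reading be the sum of $L_n$ effects that appear nowhere else. Standardized sums of Laplace variables converge to the normal law in total variation. If $L_n$ grows fast enough, no consistent test can therefore distinguish Laplace effects from normal effects with the same variance.

*Zeros.* For consistency in the one-way layout, Hall and Yao allow countably many zeros. That is not possible in general designs. Let $\psi$ be the characteristic function of the density proportional to $\{\sin(x/4)/x\}^4$. It is positive on $(-1,1)$ and zero elsewhere. The functions

$$\psi_\pm(t)=\sum_{j\in\mathbb Z}(\pm\tfrac12)^{|j|}\,\psi(t-2j)$$

are the characteristic functions of that density multiplied by two Poisson kernels. They correspond to distinct symmetric distributions with finite variance, and vanish only at the odd integers. Since $\psi_+^2=\psi_-^2$, the design $Y_b=u_{2b-1}+u_{2b}$ cannot distinguish them.

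*Unbounded $p$.* Suppose the readings come in pairs, each pair having its own fixed effect and each reading its own error. The contrasts are generated by within-pair differences. They determine the error variance, but cannot distinguish the error distribution from its reflection.

## 5. Technical details

### 5.1. Proof of Proposition 2.1

Define two seminorms on $\mathbb R^K$:

$$\rho_1(x)=\|\Pi_0D_x\Pi_0\|,\qquad\rho_2(x)=\Big\{\sum_m(o_m^\top D_xz_{b_m})^2\Big\}^{1/2}.$$

The sum runs over the whole pooled list, including discarded pairs. We first show that for $\rho=\rho_1$ or $\rho_2$, and each $c\in\mathcal C$,

$$\rho(c)\le C\,R(c)^{1/2}, \tag{5.1}$$

$$\rho(x)\ge R(c)^{1/2}/(2L)\quad\text{whenever }|x-c|_\infty\le1/(2L). \tag{5.2}$$

Write $R=R(c)$. The matrix $\Pi_0D_c\Pi_0$ has rank $R$ and operator norm at most $|c|_\infty$, which gives (5.1) for $\rho_1$. The vectors $\Pi_0D_cz_b$ have squared length at most $L|c|_\infty^2$ and lie in a space of dimension $R$. The squared projections onto that space of any orthonormal system sum to at most $R$. Hence $\rho_2(c)^2\le(\#\mathcal C)L|c|_\infty^2R$, which gives (5.1) for $\rho_2$.

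For (5.2) we may assume $R\ge1$. Let $M$ be the $q\times R$ matrix whose columns are the vectors $z_{b_m}$ chosen for $c$. If a set of columns of a symmetric matrix is a basis for its column space, the corresponding principal submatrix is nonsingular. So $M^\top D_cM$ is a nonsingular integer matrix, and

$$|\det(M^\top D_cM)|\ge1. \tag{5.3}$$

Write $M=O_1T_1$, where $O_1$ has orthonormal columns and $T_1$ is square. Hadamard's inequality gives $|\det T_1|\le L^{R/2}$, so $|\det(O_1^\top D_cO_1)|\ge L^{-R}$. By the inequality of arithmetic and geometric means, applied to the squared singular values, $\|O_1^\top D_cO_1\|\ge R^{1/2}/L$. Therefore

$$\rho_1(x)\ge\|O_1^\top D_xO_1\|\ge R^{1/2}/L-R^{1/2}|x-c|_\infty\ge R^{1/2}/(2L).$$

Next write $\Pi_0D_cM=O_2T_2$, where the columns of $O_2$ are the vectors $o_m$ chosen for $c$. The matrix $T_2$ is triangular, with diagonal entries $o_m^\top D_cz_{b_m}$. We have $M^\top D_cM=(M^\top O_2)T_2$, and the rows of $M^\top O_2$ have length at most $L^{1/2}$. By (5.3) and Hadamard's inequality, $|\det T_2|\ge L^{-R/2}$. The squares of the $R$ diagonal entries therefore sum to at least $R/L$. Replacing $c$ by $x$ changes each entry by at most $1/(2L^{1/2})$. Hence $\rho_2(x)\ge\frac12(R/L)^{1/2}$, and (5.2) is proved.

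We now pass from integer to real vectors. Given $x\ne0$, put $y_1=x$. If $y_r\ne0$, Dirichlet's theorem on simultaneous approximation provides an integer $g$ with $1\le g\le(2L)^K$, and an integer vector $c^{(r)}$, such that

$$\big|\,y_r/\alpha_r-c^{(r)}\big|_\infty<1/(2L),\qquad\text{where }\alpha_r=|y_r|_\infty/g.$$

The coordinates of $y_r/\alpha_r$ lie in $[-g,g]$, so $c^{(r)}\in\mathcal C$. Those equal to $0$ or $\pm g$ are matched exactly. Thus $y_{r+1}=y_r-\alpha_rc^{(r)}$ has fewer nonzero coordinates than $y_r$, and after at most $K$ steps we obtain

$$x=\sum_r\alpha_rc^{(r)}.$$

For either seminorm, (5.2) gives $\alpha_rR(c^{(r)})^{1/2}\le2L\rho(y_r)$. Then (5.1) gives

$$\rho(y_{r+1})\le\rho(y_r)+\alpha_r\rho(c^{(r)})\le C\rho(y_r).$$

So $\alpha_rR(c^{(r)})^{1/2}\le C\rho(x)$ for every $r$. Together with (5.1) and the triangle inequality, this shows that

$$\rho(x)\asymp\sum_r\alpha_rR(c^{(r)})^{1/2}. \tag{5.4}$$

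The right-hand side is the same for both seminorms, so $\rho_1\asymp\rho_2$.

Since $\Pi_0-\Pi$ is a projection of rank at most $p$, we have $\sum_m|(\Pi_0-\Pi)o_m|^2\le(\#\mathcal C)p$. It follows that

$$\big|(x^\top Jx)^{1/2}-(\#\mathcal C)^{-1/2}\rho_2(x)\big|\le(pL)^{1/2}|x|.$$

As $x^\top\Gamma x=\rho_1(x)^2$, the first assertion follows.

Finally, if $x_k=1$ then $|\alpha_rc^{(r)}_k|\ge1/K$ for some $r$. For this $r$ we have $c_k^{(r)}\ne0$ and $\alpha_r\ge1/C$, so (5.4) gives the lower bound in (2.6). The upper bound follows from (5.1), on using $c/c_k$ in (2.3).

### 5.2. Proof of Theorem 4.1

Fix $t$ with $|t|\le T$. Write $\eta=\eta(t)$, $\Lambda=\lambda(T)^L$ and $e_m=\exp(it\sum_{j\in S_m}u_j)$. Put

$$\tau^2=\max_l(\sigma_l^2+|\eta_l|^2)\le2\sigma^2/\lambda(T)^2.$$

The first lemma bounds the noise, however much the readings overlap.

**LEMMA 5.1.** *For any nonrandom complex numbers $\alpha_m$,*

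$$E\Big|\sum_m\alpha_m(U_m-d_m^\top\eta)e_m\Big|^2\le(L^2+6L+4)\,\tau^2\sum_m|\alpha_m|^2 .$$

PROOF. Put

$$\xi_{mj}=\{u_j-I(j\in S_m)\,\eta_{k(j)}\}\,e_m,\qquad\Xi_j=\sum_m\alpha_mv_{mj}\xi_{mj},$$

where $v_{mj}$ is the $j$th coordinate of $v_m$. The sum in the lemma is $\sum_j\Xi_j$. The variable $\xi_{mj}$ depends only on the effects in $S_m\cup\{j\}$. It integrates to zero over $u_j$, and $E|\xi_{mj}|^2\le\tau^2$. By (2.5), $\sum_mv_{mj}^2\le1$ for each $j$.

If $j\ne j'$, then $E(\xi_{mj}\bar\xi_{m'j'})=0$ unless $j\in S_{m'}$ and $j'\in S_m$. Let $a_{mm'}=\sum_{j\in S_{m'}}|v_{mj}|$, and note that $\sum_ma_{mm'}^2\le L^2$. Then

$$\sum_{j\ne j'}|E(\Xi_j\bar\Xi_{j'})|\le\tau^2\sum_{m,m'}|\alpha_{m'}|a_{mm'}\,|\alpha_m|a_{m'm}\le\tau^2\sum_{m,m'}|\alpha_{m'}|^2a_{mm'}^2\le L^2\tau^2|\alpha|^2 .$$

For the diagonal terms, let $V_j$ and $V_j^*$ be the sums of $\alpha_mv_{mj}e_m$ over those $m$ with $j\notin S_m$ and $j\in S_m$, respectively. Then $\Xi_j=u_jV_j+(u_j-\eta_{k(j)})V_j^*$. Neither $|V_j|$ nor $|V_j^*|$ depends on $u_j$, so

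$$E|\Xi_j|^2\le2\tau^2E(|V_j|^2+|V_j^*|^2).$$

By (2.5), $\sum_j|V_j+V_j^*|^2=|\sum_m\alpha_me_mv_m|^2\le|\alpha|^2$. By the Cauchy–Schwarz inequality,

$$\sum_j|V_j^*|^2\le\sum_j\ \sum_{m\,:\,j\in S_m}|\alpha_m|^2\le L|\alpha|^2.$$

Hence $\sum_j|V_j|^2\le2(1+L)|\alpha|^2$, and $\sum_jE|\Xi_j|^2\le(6L+4)\tau^2|\alpha|^2$. ∎

**LEMMA 5.2.** *If $B\in\mathcal P_h$ has core $A$ and $j\notin A$, then*

$$w(\{m\in B:j\in S_m\})\le4^{-h}w(B). \tag{5.5}$$

*Moreover,*

$$\sum_{B\in\mathcal P_h}w(B)^{1/2}\le C\,2^{hL}. \tag{5.6}$$

PROOF. The set $A$ satisfies (2.7) and $A\cup\{j\}$ does not, which gives (5.5). Also $w(B)\ge4^{-hL}w(\mathcal S)$, so

$$w(\mathcal S)^{1/2}-w(\mathcal S\setminus B)^{1/2}\ge\frac{w(B)}{2w(\mathcal S)^{1/2}}\ge2^{-hL-1}w(B)^{1/2}.$$

Sum this over the successive blocks of each composition. There are at most $(L+1)^K$ compositions, each of weight at most $K$, and (5.6) follows. ∎

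*Step 1: The criterion at the true value.* For nonrandom $\gamma$,

$$\exp\{it(Y_{b_m}-x_m^\top\gamma)\}=e_m\exp\{itx_m^\top(\gamma_0-\gamma)\}.$$

The last factor is nonrandom and has modulus 1. Applying Lemma 5.1 to each coordinate of $G_B$ gives $E|G_B(\eta\mid t,\gamma)|^2\le C\tau^2w(B)$. By (5.6), $EQ(\eta\mid t,\gamma)\le C\tau^2$. Therefore

$$\bar Q=\int Q(\eta\mid t,\gamma)\,\omega(\gamma-\gamma_0)\,d\gamma\qquad\text{satisfies}\qquad E\bar Q\le C\tau^2. \tag{5.7}$$

*Step 2: The least squares inequality.* Put $\Delta=\hat\eta(t)-\eta$, $\vartheta=W^{-1}\Delta$ and $y_m=Wd_m$. Define

$$H_B(\gamma)=\sum_{m\in B}y_my_m^\top\,e_m\exp\{itx_m^\top(\gamma_0-\gamma)\},$$

$$Q_0(\gamma)=|\Delta|^2+\sum_h2^{-h(L+1)}\sum_{B\in\mathcal P_h}w(B)^{-1/2}|H_B(\gamma)\vartheta|^2 .$$

Note that $G_B(\eta\mid t,\gamma)-G_B(\hat\eta\mid t,\gamma)=H_B(\gamma)\vartheta$. The criterion (2.8) is the squared Hilbert norm of an affine function of $\zeta$, and $\hat\eta$ minimizes it. By Pythagoras' theorem,

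$$\int Q_0(\gamma)\,\omega(\gamma-\hat\gamma)\,d\gamma\le\int Q(\eta\mid t,\gamma)\,\omega(\gamma-\hat\gamma)\,d\gamma .$$

The ratio $\omega(\gamma-\hat\gamma)/\omega(\gamma-\gamma_0)$ lies between $\Theta^{-1}$ and $\Theta$, where $\Theta=(1+|\hat\gamma-\gamma_0|)^{p+1}$. Hence

$$\int Q_0(\gamma)\,\omega(\gamma-\gamma_0)\,d\gamma\le\Theta^2\bar Q. \tag{5.8}$$

The variable $\Theta$ does not depend on $t$. By Bessel's inequality,

$$E|\hat\gamma-\gamma_0|^2\le\sum_mw_mE(z_{b_m}^\top u)^2\le KL\sigma^2. \tag{5.9}$$

*Step 3: Concentration within blocks.* Let $B\in\mathcal P_h$ have core $A$. For $m\in B$, write $e_m=e_m^\circ\exp(it\sum_{j\in A}u_j)$. The members of $B$ have the same composition, so the variables $e_m^\circ$ have a common mean $\Phi_B$, and $|\Phi_B|\ge\Lambda$. Put

$$\mathcal E_B=\Big\|\sum_{m\in B}y_my_m^\top(e_m^\circ-\Phi_B)\Big\|,\qquad\mathcal E_h=\sum_{B\in\mathcal P_h}\mathcal E_B .$$

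The matrix inside the norm has mean zero and depends only on the effects outside $A$. Changing one such effect $u_j$ alters each entry by at most $c_j=2w(\{m\in B:j\in S_m\})$. By (5.5),

$$\sum_{j\notin A}c_j^2\le4L\,4^{-h}w(B)^2.$$

The bounded differences inequality [McDiarmid (1989)] states that a real function $f$ of independent variables, with such increments, satisfies $P(|f-Ef|>x)\le2\exp(-2x^2/\sum c_j^2)$. Apply it to the real and imaginary parts of each entry. With $r=2L+3$ we obtain $(E\mathcal E_B^r)^{1/r}\le C2^{-h}w(B)$. Minkowski's inequality then gives $(E\mathcal E_h^r)^{1/r}\le C2^{-h}$.

Let $h^*$ be the least $h\ge1$ for which $\mathcal E_h\le\Lambda/4$. Then $P(h^*>h)\le C(2^{-h}/\Lambda)^{2L+3}$. Splitting the sum over $h$ at $2^h=1/\Lambda$, we deduce that

$$E\,4^{h^*(L+1)}\le C\Lambda^{-2(L+1)}. \tag{5.10}$$

*Step 4: A lower bound for $Q_0$.* Suppose

$$|\gamma-\gamma_0|\le r_0=\frac{\Lambda}{4K^{1/2}(1+T)}.$$

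In this step, sums over $B$ run over $\mathcal P_{h^*}$. We have

$$\sum_B\|H_B(\gamma)-H_B(\gamma_0)\|\le|t|\sum_mw_m|x_m^\top(\gamma-\gamma_0)|\le TK^{1/2}r_0\le\Lambda/4 .$$

The core contributes to $H_B(\gamma_0)$ only a scalar factor of modulus 1. Therefore

$$|\vartheta|\sum_B|H_B(\gamma)\vartheta|\ \ge\ \sum_B|\bar\vartheta^\top H_B(\gamma)\vartheta|\ \ge\ \Lambda\sum_m|y_m^\top\vartheta|^2-\tfrac12\Lambda|\vartheta|^2 .$$

Since $W^{-2}=I+J$, we have $|\Delta|\le|\vartheta|$ and

$$\sum_m|y_m^\top\vartheta|^2=|\vartheta|^2-|\Delta|^2\ge|\vartheta|(|\vartheta|-|\Delta|).$$

Using also $\Lambda\le1$, the Cauchy–Schwarz inequality and (5.6), we obtain

$$\tfrac12\Lambda|\vartheta|\le|\Delta|+\sum_B|H_B(\gamma)\vartheta|\le C\,2^{h^*(L+1)}Q_0(\gamma)^{1/2}. \tag{5.11}$$

*Step 5: Completion.* Square (5.11) and integrate it against $\omega(\gamma-\gamma_0)$ over the ball $|\gamma-\gamma_0|\le r_0$. That ball has mass at least $r_0^p/C$. By (5.8),

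$$|\vartheta|\le C\,\Theta\,\Lambda^{-1}r_0^{-p/2}\,2^{h^*(L+1)}\,\bar Q^{1/2}.$$

By Proposition 2.1,

$$|\Delta_k|=|(W\vartheta)_k|\le\{(I+J)^{-1}\}_{kk}^{1/2}\,|\vartheta|\le CN_k^{-1/2}|\vartheta|.$$

Combining these bounds with (5.7), (5.10) and the Cauchy–Schwarz inequality gives

$$E\big\{\Theta^{-1}|\hat\eta_k(t)-\eta_k(t)|\big\}\le C\sigma(1+T)^{p/2}\lambda(T)^{-\kappa}N_k^{-1/2} \tag{5.12}$$

for every $|t|\le T$.

On $[-T,T]$ we have $\phi_k(t)=\exp\{i\int_0^t\eta_k\}$. Also $|e^z-1|\le2|z|$ for $|z|\le1$, and projection onto the unit disc is a contraction that fixes $\phi_k(t)$. Hence

$$\sup_{|t|\le T}|\hat\phi_k(t)-\phi_k(t)|\le2\int_{-T}^T|\hat\eta_k(t)-\eta_k(t)|\,dt;$$

if the integral exceeds 1 this is trivial. Integrate (5.12) over $t$. Applying Markov's inequality to the result and to (5.9), each with probability $\delta/2$, gives (4.1).

### 5.3. Proof of Theorem 4.2

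Under $P_\theta$ the data are a function of $\Pi_0u$. This is a centered normal vector in the row space of $Z$, with covariance $\Sigma_\theta=\Pi_0(I+D_\theta)\Pi_0$. On that space the eigenvalues of $\Sigma_\theta$ lie in $[\frac12,\frac32]$.

The Kullback–Leibler divergence between two such laws is $\frac12\sum(e-1-\log e)$, summed over the eigenvalues $e\in[\frac13,3]$ of $\Sigma_\theta^{-1/2}\Sigma_{\theta'}\Sigma_\theta^{-1/2}$. In this range $e-1-\log e\le3(e-1)^2$. So the divergence is at most

$$6\|\Sigma_\theta-\Sigma_{\theta'}\|^2=6(\theta-\theta')^\top\Gamma(\theta-\theta').$$

Let $c$ attain the minimum in (2.3), and put $a=cN_k^{-1/2}/8$. Then $|a|\le\frac18$, $a^\top\Gamma a\le\frac1{64}$ and $a_k=N_k^{-1/2}/8$. For $\theta\in[-\frac14,\frac14]^K$, Pinsker's inequality shows that the laws of the data under $P_\theta$ and $P_{\theta+a}$ are within $\frac13$ in total variation. The two corresponding error probabilities in (4.2) therefore sum to at least $\frac23$. Integrating over $\theta\in[-\frac14,\frac14]^K$ gives (4.2).

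The same argument applies to $\phi_k(1)=e^{-\sigma_k^2/2}$. Its values at $\theta$ and $\theta+a$ differ by at least $\frac12e^{-3/4}a_k>2N_k^{-1/2}/70$.

### 5.4. Proof of Theorem 4.3

Assume (a), and let $(F_1,\ldots,F_K)\in\mathcal D_k$. Let $T^*\in(0,\infty]$ be the first positive zero of $\prod_l\phi_l$, and fix $T<T^*$. By Theorem 4.1,

$$\sup_{|t|\le T}|\hat\phi_k(t)-\phi_k(t)|=O_p(N_k^{-1/2}).$$

Weak convergence implies locally uniform convergence of characteristic functions. So, with probability tending to 1, some member of the dense sequence fits up to $T$, and $\hat T\ge T-1/N_k$. It follows that the characteristic function of $\hat F_k$ converges to $\phi_k$ in probability, locally uniformly on $(-T^*,T^*)$.

Realize the data for all the designs on one probability space. Every subsequence has a further subsequence along which this convergence holds almost surely. Along it, the distributions $\hat F_k$ are tight, because their characteristic functions converge near the origin to a continuous function. Every weak limit has a characteristic function that agrees with $\phi_k$ on $(-T^*,T^*)$.

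If $T^*=\infty$, the limit is $F_k$. Otherwise $F_k$ has all its moments and is determined by them. The limiting characteristic function then has the same derivatives at the origin as $\phi_k$. So the limit has the same moments as $F_k$, and again equals $F_k$. This proves (c), with $\hat F_k$ as the estimator.

Assume (c). Normal distributions belong to $\mathcal D_k$, and for them $\sigma_k^2=-2\log|\phi_k(1)|$. Applying this formula to a consistent estimator of $F_k$ gives (b).

Finally, assume (b), and suppose $N_k$ is bounded along a subsequence. Along it, the integrand in (4.2) tends to 0 for every $\theta$. By dominated convergence so does the integral, which contradicts Theorem 4.2. Hence (a) holds.

### 5.5. Proof of Theorem 4.4

The function $\phi_k$ is integrable, and $\lambda(T)^{-1}=O(T^{\alpha'})$. By Fourier inversion and Theorem 4.1,

$$\begin{aligned}2\pi\sup_x|\hat f_k(x)-f_k(x)|&\le2T\sup_{|t|\le T}|\hat\phi_k(t)-\phi_k(t)|+\int_{|t|>T}|\phi_k(t)|\,dt\\&=O_p\big(T^{2+p/2+\kappa\alpha'}N_k^{-1/2}+T^{1-\alpha}\big).\end{aligned}$$

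For $T=N_k^{1/(2\nu)}$, both terms equal $N_k^{-(\alpha-1)/(2\nu)}$.
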